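# A Short Proof of the Semiparametric Efficiency Bound for Off-Policy Evaluation in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Xie, Yang and Zhang (2023) that identifies the efficient influence function and the efficiency bound for off-policy evaluation (OPE) in a linear Markov decision process (MDP). The original proof imports a nonparametric gradient, determines the whole tangent space, and computes two projections. We instead differentiate one least-squares identity and write down two explicit families of submodels. The argument covers general state and action spaces, and it needs neither a density ratio nor a smooth reward density. The same algebra yields the exact bias of the associated one-step estimator.

## 1. Introduction

Off-policy evaluation asks for the value of a policy when the data were collected under another one. For unrestricted MDPs, Kallus & Uehara (2022) found the smallest asymptotic variance that a regular estimator of this value can have. Xie et al. (2023) found the corresponding bound for MDPs that are linear in a known feature map. That result, their Theorem 3.4, is the basis of their estimator and confidence intervals.

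Their proof starts from the gradient of Kallus & Uehara (2022). It then characterizes the tangent space of the linear model by proving two inclusions. Finally it projects the gradient onto that space, using a formula of Severini & Tripathi (2013) for the reward and solving a constrained variational equation for the transition. Along the way it uses the density ratio between the target and data distributions, and the derivative of the reward density. Neither appears in the answer, which suggests a question:

> *Can the efficiency bound be obtained directly from the linear structure, without characterizing the tangent space or projecting onto it?*

We show that it can. Our contributions are the following.

- **Efficiency theory.** We reprove the theorem in full (Theorem 3.3). The proof uses only linear algebra, the Cauchy–Schwarz inequality and basic integration theory. It also checks that the submodels consist of probability distributions, a point the original proof leaves implicit.
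- **Efficient estimation.** As a by-product, we write the bias of the one-step estimator of Xie et al. (2023) exactly as three products of errors (Proposition 4.1). The formula shows that the rate conditions given there for the estimator need an amendment.

### 1.1. Additional Related Work

**Semiparametric statistics.** Checking that a candidate is a gradient and lies in the tangent space is a textbook strategy. Linear tilts and mixtures are the standard ways to build submodels (Bickel et al., 1993; van der Vaart, 2000). The reward part of the bound is the conditional moment bound of Chamberlain (1987). The transition model is essentially a mixture with known mixing probabilities, for which Ma & Wang (2012) developed efficient estimation of the component distributions. We claim no novelty for the general strategy or for the formulas, only for the short route to them.

**Efficient OPE.** Expressing a policy value through least-squares coefficients is familiar from temporal-difference learning and fitted Q-evaluation (Bradtke & Barto, 1996; Duan & Wang, 2020; Hao et al., 2021). Closest to us in method, van der Laan et al. (2025) verify directly that a weighted Bellman residual lies in the tangent space. Their model restricts only the Q-function, so it is different from the one studied here. We know of no proof of the linear MDP bound other than that of Xie et al. (2023).

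## 2. Preliminaries

**Infinite-horizon MDPs.** We write $x=(s,a)$ for a state-action pair and $y$ for the next state. Given $x$, the reward $r$ has law $K(\cdot\mid x)$ on $[0,R_{\max}]$. Independently of $r$, the next state has density $p(y\mid x)$ with respect to a fixed $\sigma$-finite measure $\mathrm dy$. Integrals with no stated measure are taken against $\mathrm dy$. The discount factor is $\gamma\in(0,1)$.

**Off-policy evaluation.** We observe $n$ independent copies of $O=(x,r,y)\sim F$, where $x$ has an unknown law $m$. The target policy $\pi^e$ and its initial state distribution are known. We denote the value function of $\pi^e$ by $V$. The parameter of interest is
$$v=\mathbb E_{\pi^e}\Big[\sum_{j\ge0}\gamma^jr^{(j)}\Big].$$

**Semiparametric theory.** We use the definitions of van der Vaart (2000, Section 25.3). A *submodel with score* $g\in\mathcal L_2(F)$ is a family $\{F_t\}_{0\le t<\delta}$ in the model such that $F_0=F$ and
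$$\int\Big[\frac{\mathrm dF_t^{1/2}-\mathrm dF^{1/2}}{t}-\frac12\,g\,\mathrm dF^{1/2}\Big]^2\to0\qquad\text{as }t\downarrow0.$$
A dot denotes a derivative at $t=0$. The *tangent space* $\Lambda$ is the closed linear span of all scores. A function $\psi\in\mathcal L_2(F)$ is a *gradient* if $\dot v=\mathbb E[\psi g]$ along every submodel.

The *efficient influence function* is the mean-zero gradient that lies in $\Lambda$. It is unique, because the difference of two gradients is orthogonal to $\Lambda$. Its variance is the *efficiency bound*.

## 3. Semiparametric Efficiency in Linear MDPs

An MDP is linear in a known feature map $\phi=\phi(x)\in\mathbb R^d$ if
$$\mathbb E[r\mid x]=\phi^\top\omega,\qquad p(y\mid x)=\phi^\top\nu(y)$$
for some vector $\omega$ and some $\mathbb R^d$-valued function $\nu$. Put $\varepsilon=r-\phi^\top\omega$ and $\Omega(x)=\operatorname{var}(r\mid x)$, and define
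$$\Sigma=\mathbb E[\phi\phi^\top],\qquad J=\mathbb E\Big[\frac{\phi\phi^\top}{\Omega}\Big],\qquad \Delta(y)=\int\frac{\phi\phi^\top}{p(y\mid x)}\,m(\mathrm dx).$$
The matrices $J$ and $\Delta(y)$ occur in the statement of the theorem, so they are understood to be finite.

**Assumption 3.1.** Each $\phi(x)$ is a probability vector, and these vectors span $\mathbb R^d$.

**Assumption 3.2.** Both $\Sigma$ and $J$ are invertible.

These are Assumptions 3.1 and 3.3 of Xie et al. (2023). We do not need their norm bounds on the true parameters. Let $\mathcal F_{\rm lin}$ be the set of data distributions of linear MDPs satisfying the two assumptions. Write
$$b=\sum_{j\ge0}\gamma^j\,\mathbb E_{\pi^e}[\phi(x^{(j)})],\qquad P_\Delta(f)=\int f(y)\,\Delta(y)^{-1}\,\mathrm dy.$$
The vector $b$ is their $\Phi_{\pi^e,\gamma}$.

**Theorem 3.3** (Xie et al., 2023, Theorem 3.4)**.** *The efficient influence function of $v$ in $\mathcal F_{\rm lin}$ is $\psi=\psi_1+\psi_2$, where*
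$$\psi_1=b^\top J^{-1}\phi\,\frac{\varepsilon}{\Omega},\qquad
\psi_2=\gamma\,b^\top\big\{V(y)I-P_\Delta(V)P_\Delta(1)^{-1}\big\}\frac{\Delta(y)^{-1}\phi}{\phi^\top\nu(y)}.$$
*The efficiency bound is $\operatorname{var}\psi_1+\operatorname{var}\psi_2$, where*
$$\operatorname{var}\psi_1=b^\top J^{-1}b,\qquad
\operatorname{var}\psi_2=\gamma^2\,b^\top\big\{P_\Delta(V^2)-P_\Delta(V)P_\Delta(1)^{-1}P_\Delta(V)\big\}\,b.$$

Appendix A.2 contains the proof, and we explain its idea here. Set
$$u=J^{-1}b,\qquad c=P_\Delta(1)^{-1}P_\Delta(V)\,b,\qquad h(y)=\gamma\,\Delta(y)^{-1}\{V(y)b-c\}.$$
The choice of $c$ makes $\int h=0$, and the two functions become
$$\psi_1=(\phi^\top u)\,\frac{\varepsilon}{\Omega},\qquad \psi_2=\frac{\phi^\top h(y)}{p(y\mid x)}.\tag{1}$$

Multiplying the reward law by $1+t\psi_1$ moves $\omega$ to $\omega+tu$. Multiplying the transition density by $1+t\psi_2$ moves $\nu$ to $\nu+th$. Both operations preserve linearity, so $\psi_1$ and $\psi_2$ are scores whenever they are bounded. A truncation handles the unbounded case.

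Along any submodel, the score has inner products $u^\top J\dot\omega$ and $\int h^\top\Delta\dot\nu$ with the two functions in (1). The matrices $J$ and $\Delta$ cancel against the inverses in $u$ and $h$. What remains is $b^\top(\dot\omega+\gamma\int V\dot\nu)$, which is the derivative of the value.

*Remark 3.4.* The proof does not require the data to cover the state-action pairs visited by $\pi^e$, and it allows discrete rewards. In particular it applies to the policies simulated by Xie et al. (2023), where the target policy takes actions that the behavior policy never takes.

*Remark 3.5.* Xie et al. (2023) parametrize submodels by a two-sided interval, taking for granted that small perturbations of $(\omega,\nu)$ remain in the model. Whenever this is so, our proof works with two-sided submodels too. At boundary points the one-sided definition of Section 2 can be necessary for the theorem to hold. Appendix A.3 proves both statements.

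## 4. Efficient Estimation in Linear MDPs

The estimator $\widehat v_{\rm LMDP}$ of Xie et al. (2023) splits the data into a fixed number of equal folds. For each fold, the remaining data supply estimates $\widehat\omega,\widehat\nu,\widehat\Omega,\widehat\Delta,\widehat J$. Any other symbol with a hat is computed by plugging in these estimates. The estimator averages $\widehat v+\widehat\psi(O_i)$ over the fold, and then over folds.

We suppose that $\widehat\nu$ is a valid transition parameter, that $\widehat J$ and $\widehat\Delta(y)$ are positive definite, and that the integrals involved converge absolutely. Expectations are taken with the estimates held fixed. Let $J_*$ and $\Delta_*$ be the integrals defining $J$ and $\Delta$ with $\widehat\Omega$ and $\phi^\top\widehat\nu$ in the denominators. Finally, put
$$\phi_\pi(s)=\mathbb E_{\pi^e}[\phi(s,a)\mid s],\qquad A=\int\nu\,\phi_\pi^\top,\qquad q=(I-\gamma A)^{-1}\omega.\tag{2}$$

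**Proposition 4.1.** *With $e=\omega-\widehat\omega+\gamma(A-\widehat A)\widehat q$, we have*
$$\widehat v+\mathbb E\widehat\psi-v=(\widehat b-b)^\top e+\widehat u^\top(J_*-\widehat J)(\omega-\widehat\omega)+\int\widehat h^\top(\Delta_*-\widehat\Delta)(\nu-\widehat\nu).\tag{3}$$
*Suppose in addition that, for every fold,*

1. $\mathbb E[(\widehat\psi-\psi)^2]=o_p(1)$;
2. $\|\widehat A-A\|=o_p(n^{-1/4})$ *and* $\|\widehat\omega-\omega\|=O_p(n^{-1/4})$;
3. *the last two terms of* (3) *are* $o_p(n^{-1/2})$.

*Then $\sqrt n(\widehat v_{\rm LMDP}-v)=n^{-1/2}\sum_i\psi(O_i)+o_p(1)$, so the estimator attains the bound of Theorem 3.3.*

The proof is in Appendix B.1. The last term of (3) vanishes when $\widehat\Delta=\Delta_*$, the case considered in Corollary 4.3 of Xie et al. (2023). Otherwise it involves the error of $\widehat\nu$ itself, whereas their Theorem 4.1 measures the rate of $\widehat\nu$ only through $\widehat A$. Appendix B.2 gives an example that meets the conditions of that theorem and has bias of order $n^{-1/4}$. An extra requirement such as Condition 3 is therefore needed.

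## 5. Concluding Remarks

The efficiency bound for linear MDPs follows from two facts. Certain tilts of the data distribution preserve linearity, and differentiating the linear restrictions determines how those tilts correlate with every score. Other MDP models defined by linear restrictions on their kernels may allow the same treatment.

## A. Semiparametric Theory in Linear MDPs

### A.1. Background

The facts in this subsection are standard. We prove them so that the argument depends on no outside result.

**Lemma A.1.**

*(a) Along a submodel with score $g$, the map $t\mapsto\mathbb E_t[f]$ has derivative $\mathbb E[fg]$ at $0$ for every bounded $f$.*

*(b) Let $g\in\mathcal L_2(F)$, and let events $G_t$ increase to an almost sure event as $t\downarrow0$. Suppose that $1+tg1_{G_t}\ge0$ and that $F_t$ is within $o(t^2)$ of $(1+tg1_{G_t})F$ in total variation. Then $\{F_t\}$ has score $g$.*

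*Proof.* For (a), factor $(\mathrm dF_t-\mathrm dF)/t$ as a difference of squares. By Cauchy–Schwarz it tends in $\mathcal L_1$ to $(\frac12g\,\mathrm dF^{1/2})(2\,\mathrm dF^{1/2})=g\,\mathrm dF$.

For (b), the inequality $(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|$ lets us discard the $o(t^2)$ error. The quotient $\{(1+tg1_{G_t})^{1/2}-1\}/t$ tends to $g/2$ almost surely and is dominated by $|g|$, so it converges in $\mathcal L_2(F)$. □

**The value in matrix form.** Recall the notation (2), and put $\Phi=\mathbb E_{\pi^e}[\phi(x^{(0)})]$. Since the features span $\mathbb R^d$, each coordinate of $\nu$ is a linear combination of transition densities, and hence integrable. The identity $\phi^\top\int\nu=1=\phi^\top1_d$ then gives $\int\nu=1_d$.

By induction, $\mathbb E_{\pi^e}[\phi(x^{(j)})^\top\mid x^{(0)}=x]=\phi(x)^\top A^j$. The left side is bounded and the features span, so the powers $A^j$ are bounded. Summing the geometric series gives
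$$V=\phi_\pi^\top q,\qquad v=\Phi^\top(I-\gamma A)^{-1}\omega,\qquad b^\top=\Phi^\top(I-\gamma A)^{-1}.\tag{4}$$

**The formulas are well defined.** Finiteness of $1_d^\top J1_d=\mathbb E[1/\Omega]$ gives $\Omega>0$ almost surely. Likewise, finiteness of $1_d^\top\Delta(y)1_d$ gives $p(y\mid x)>0$ for $m\otimes\mathrm dy$-almost all $(x,y)$.

Let $\bar p$ be the marginal density of $y$. As in Appendix A.5 of Xie et al. (2023), Cauchy–Schwarz gives, for every unit vector $z$,
$$\lambda_{\min}(\Sigma)\le\mathbb E[(z^\top\phi)^2]\le\mathbb E|z^\top\phi|\le\{z^\top\Delta(y)z\}^{1/2}\,\bar p(y)^{1/2}.$$
Thus $\Delta(y)$ is positive definite and $\int\|\Delta^{-1}\|\le\lambda_{\min}(\Sigma)^{-2}$. Hence $P_\Delta(f)$ exists for bounded $f$, and $P_\Delta(1)$ is positive definite.

### A.2. Proof of Theorem 3.3

We use the form (1) and the relations
$$Ju=b,\qquad \Delta h=\gamma(Vb-c),\qquad \int h=0.$$
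We compute the variances, show that $\psi$ is a gradient, and show that $\psi_1,\psi_2\in\Lambda$.

**Computing the variances.** We have $\mathbb E[\psi_1\mid x]=0$ and $\mathbb E[\psi_2\mid x]=\phi^\top\int h=0$. The two functions are independent given $x$, so they are uncorrelated. Their second moments are
$$\mathbb E\psi_1^2=u^\top Ju=b^\top J^{-1}b,$$
$$\mathbb E\psi_2^2=\int h^\top\Delta h=\gamma\,b^\top\!\int Vh=\gamma^2\,b^\top\{P_\Delta(V^2)b-P_\Delta(V)c\}.$$
These are the stated variances.

**Showing that $\psi$ is a gradient.** Fix a submodel with score $g$ and parameters $(\omega_t,\nu_t)$. Let $Z$ be either $r$ or a bounded function $f(y)$. Then $\mathbb E_t[Z\mid x]=\phi^\top\theta_t$, where $\theta_t=\omega_t$ or $\theta_t=\int f\nu_t$ respectively. Hence
$$\mathbb E_t[wZ]=\mathbb E_t[w\phi^\top]\,\theta_t\qquad\text{for every bounded }w(x).$$
Taking $w=\phi$ gives $\theta_t=\mathbb E_t[\phi\phi^\top]^{-1}\mathbb E_t[\phi Z]$, which is differentiable at $0$ by Lemma A.1(a). Differentiating the identity for general $w$ then gives
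$$\mathbb E\big[w\,(Z-\mathbb E[Z\mid x])\,g\big]=\mathbb E[w\phi^\top]\,\dot\theta.\tag{5}$$

For $Z=r$, this says that $\mathbb E[\varepsilon g\mid x]=\phi^\top\dot\omega$. Therefore
$$\mathbb E[\psi_1g]=u^\top J\dot\omega=b^\top\dot\omega.\tag{6}$$

For $Z=f(y)$, define the integrable functions
$$D(x,y)=p(y\mid x)\{\mathbb E[g\mid x,y]-\mathbb E[g\mid x]\},\qquad \dot\nu(y)=\Sigma^{-1}\!\int\phi(x)D(x,y)\,m(\mathrm dx).$$
The left side of (5) equals $\iint wfD\,\mathrm dm\,\mathrm dy$, so $w=\phi$ gives $\dot\theta=\int f\dot\nu$. Substituting this into (5) shows that $D-\phi^\top\dot\nu$ has integral zero over every measurable rectangle. Thus $D=\phi^\top\dot\nu$ almost everywhere. Also $\int\dot\nu=0$, because $\theta_t=1_d$ when $f=1$. Using $\mathbb E[\psi_2\mid x]=0$ and Fubini's theorem, we obtain
$$\mathbb E[\psi_2g]=\iint\psi_2D\,\mathrm dm\,\mathrm dy=\int h^\top\Delta\dot\nu=\gamma\int(Vb-c)^\top\dot\nu=\gamma\,b^\top\!\int V\dot\nu.\tag{7}$$

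Finally, letting $f$ run over the coordinates of $\phi_\pi$ gives $\dot A=\int\dot\nu\,\phi_\pi^\top$. We differentiate $v$ in (4) and apply (6) and (7):
$$\dot v=b^\top(\dot\omega+\gamma\dot Aq)=b^\top\dot\omega+\gamma\,b^\top\!\int V\dot\nu=\mathbb E[\psi g].$$

**Showing that $\psi_1\in\Lambda$.** Take any $\widetilde\omega$ with $\phi(x)^\top\widetilde\omega\in[0,R_{\max}]$ for all $x$. Let $\widetilde K$ be a reward kernel with this mean, for example a point mass. Put $g=\phi^\top(\widetilde\omega-\omega)\,\varepsilon/\Omega$, which is square integrable because $J$ is finite. For $0<t\le\frac12$, replace the reward kernel by
$$K_t=\begin{cases}(1+tg)K&\text{on }G_t=\{x:\Omega(x)\ge2tR_{\max}^2\},\\ (1-t)K+t\widetilde K&\text{elsewhere.}\end{cases}$$
On $G_t$ we have $|tg|\le\frac12$. In both cases, then, $K_t$ is a probability law with mean $\phi^\top\{\omega+t(\widetilde\omega-\omega)\}$. Since $K_t\ge K/2$, its variance lies between $\Omega/2$ and $R_{\max}^2$, so Assumption 3.2 persists.

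The resulting law $F_t$ differs from $(1+tg1_{G_t})F$ in total variation by at most
$$2t\,m(G_t^c)\le4t^2R_{\max}^2\,\mathbb E[\Omega^{-1}1_{G_t^c}]=o(t^2).$$
By Lemma A.1(b), $g$ is a score. Every $\widetilde\omega\in[0,R_{\max}]^d$ is allowed, so the differences $\widetilde\omega-\omega$ span $\mathbb R^d$. Hence $\psi_1\in\Lambda$.

**Showing that $\psi_2\in\Lambda$.** Let $B_k=\{y:\|\Delta(y)\|\,\|\Delta(y)^{-1}\|\le k\}$. For large $k$, define
$$c_k=P_\Delta(1_{B_k})^{-1}P_\Delta(V1_{B_k})\,b,\qquad h_k=\gamma\,1_{B_k}\Delta^{-1}(Vb-c_k).$$
Then $\int h_k=0$ and $c_k\to c$. Moreover $h_k-h=\Delta^{-1}z_k$, where the functions $z_k$ are uniformly bounded and tend to zero pointwise. Dominated convergence gives
$$\mathbb E\big[(\phi^\top h_k/p-\psi_2)^2\big]=\int z_k^\top\Delta^{-1}z_k\to0.$$
It therefore suffices to show that $\phi^\top h_k/p\in\Lambda$.

We may assume that $\kappa=\int\|h_k\|>0$. Put
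$$\nu^\pm(y)=\kappa^{-1}\{\|h_k(y)\|\,1_d\pm h_k(y)\}.$$
Every coordinate of $\nu^\pm$ is a probability density. Hence $(1-t)\nu+t\nu^\pm$ is a valid transition parameter for $0\le t\le\frac12$. Its data law is $(1+tg^\pm)F$, where $g^\pm=\phi^\top\nu^\pm/p-1$. For a constant $C$ depending on $k$,
$$\mathbb E[(g^\pm+1)^2]=\int(\nu^\pm)^\top\Delta\,\nu^\pm\le C\int_{B_k}\|\Delta^{-1}\|^2\|\Delta\|\le Ck\int\|\Delta^{-1}\|<\infty.$$
By Lemma A.1(b), both $g^+$ and $g^-$ are scores. So $\phi^\top h_k/p=\frac\kappa2(g^+-g^-)\in\Lambda$.

Thus $\psi$ is a mean-zero gradient in $\Lambda$, and the theorem follows. □

### A.3. Conventions on the Model and Its Submodels

Nothing in this subsection is used in the proof above.

**Two-sided submodels.** Suppose that $\omega\pm\delta u$ and $\nu\pm\delta_kh_k$ are valid parameters for some $\delta,\delta_k>0$. The reward submodels with $\widetilde\omega=\omega\pm\delta u$ have opposite scores $\pm\delta\psi_1$, so they join into one two-sided submodel. The segment $\nu+th_k$ is two-sided and has score $\phi^\top h_k/p$. Hence the theorem holds with two-sided submodels alone.

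Without such a condition the two-sided version can fail. Take states $\{1,2\}$, actions $a\in(0,1)$, and
$$\phi(1,a)=(a,1-a)^\top,\quad\phi(2,a)=(1-a,a)^\top,\quad\nu(1)=(1,0)^\top,\quad\nu(2)=(0,1)^\top.$$
In the data, let $s$ be uniform and let $a$ have density $6a(1-a)$, so that $\Delta$ is finite. Let rewards be Bernoulli with $\omega=(\frac23,\frac13)^\top$, and let $\pi^e$ be uniform on $(\frac12,\frac34)$.

The two states have different mean rewards under $\pi^e$, so $V$ is not constant and $\psi_2\ne0$. However, every valid $\nu$ has entries in $[0,1]$, which forces $\dot\nu=0$ along two-sided submodels. For those submodels $\psi_1$ is already a gradient, and its variance is smaller than that of $\psi$.

**Norm bounds.** Xie et al. (2023) also assume that the true parameters satisfy $\|\omega\|\le1$ and $\sup_a\|\int\nu(s)\phi(s,a)^\top\mathrm ds\|\le1$. The first bound may be imposed on the whole model: in the proof, take $\widetilde\omega\in[0,\delta]^d$ with $\delta$ small.

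As in their proof, the second bound is not treated as a constraint on submodels, and it cannot be. With one action and one-hot features, it forces the transition matrix to be doubly stochastic. The value from a uniform initial state would then not depend on the transitions at all.

## B. Efficient Estimation in Linear MDPs

### B.1. Proof of Proposition 4.1

The vector $\Delta_*(y)\widehat\nu(y)=\mathbb E\phi$ does not depend on $y$, and $\int\widehat h=0$. Therefore
$$\mathbb E\widehat\psi_1=\widehat u^\top J_*(\omega-\widehat\omega),\qquad \mathbb E\widehat\psi_2=\int\widehat h^\top\Delta_*\nu=\int\widehat h^\top\Delta_*(\nu-\widehat\nu).$$
If $J_*$ and $\Delta_*$ are replaced by $\widehat J$ and $\widehat\Delta$, the cancellations in (6) and (7) make the two right-hand sides sum to $\widehat b^\top e$. Also $e=(I-\gamma A)(q-\widehat q)$, so (4) gives $v-\widehat v=b^\top e$. This proves (3).

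Under Condition 2, $\widehat b-b=o_p(n^{-1/4})$ and $e=O_p(n^{-1/4})$. With Condition 3, the bias (3) is therefore $o_p(n^{-1/2})$.

The rest is the usual cross-fitting step (Chernozhukov et al., 2018). Given the other folds, the fold average of $\widehat\psi-\mathbb E\widehat\psi-\psi$ has mean zero, and its variance is $o_p(1/n)$ by Condition 1. By Chebyshev's inequality this average is $o_p(n^{-1/2})$. Averaging over folds completes the proof. □

### B.2. Why a Rate for $\widehat A$ Is Not Enough

Take four states and one action, with $\phi(1)=\phi(2)=(1,0)^\top$ and $\phi(3)=\phi(4)=(0,1)^\top$. Let $m$, the initial distribution and all transitions be uniform. Let rewards be Bernoulli with $\omega=(\frac23,\frac13)^\top$. Then $\Delta=2I$ and $b=1_2/\{2(1-\gamma)\}$. If $\bar V$ is the average of $V$, then $V-\bar V=\frac16(1,1,-1,-1)$.

Use the exact estimates $\widehat\omega=\omega$, $\widehat\Omega=\Omega$ and $\widehat\Delta=\Delta$, but take
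$$\widehat\nu(y)=\rho(y)\,1_2,\qquad \rho=\tfrac14(1+\delta,\,1-\delta,\,1,\,1),\qquad\delta=n^{-1/8}.$$
Then $\widehat A=A$, $\widehat V=V$ and $\widehat\Delta^{-1}\Delta_*\to I$. In addition,
$$P_{\widehat\Delta}(V)P_{\widehat\Delta}(1)^{-1}=\bar VI=P_{\Delta_*}(V)P_{\Delta_*}(1)^{-1}.$$
All conditions of Theorem 4.1 of Xie et al. (2023) thus hold, with $\alpha_n^\omega=\alpha_n^\nu=\widetilde\alpha_n^\Delta=n^{-1/2}$ and $\alpha_n^\Delta=1$ in their notation. Yet $\widehat v=v$ and $\mathbb E\widehat\psi_1=0$, while
$$\mathbb E\widehat\psi_2=\frac{\gamma}{24(1-\gamma)}\Big(\frac1{1+\delta}+\frac1{1-\delta}-2\Big)=\frac{\gamma\,\delta^2}{12(1-\gamma)(1-\delta^2)}.$$
The bias has order $n^{-1/4}$ and the fluctuations are $O_p(n^{-1/2})$. Hence $\sqrt n(\widehat v_{\rm LMDP}-v)\to\infty$ in probability.
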